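# Truthful Information Elicitation without Priors: A Two-Stage Truth Serum for Conditionally I.I.D. Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to pay for a single observation that cannot be verified. Truth serums for continuous signals rely on agents sharing a prior, and the usual signal and prediction reports are known to be insufficient without it. We show that priors can be dispensed with if each agent chooses a contract before she observes. We assume that signals are independent draws from one unknown distribution, which has a density with respect to a fixed reference measure on a standard Borel space. Our mechanism uses two agents, one task and bounded payments. Against an honest peer, every dishonest reporting plan is beaten by an honest plan, in expected payment and by a positive constant, *simultaneously for all densities*. No honest plan is dominated. A Bayesian agent with any private belief that has full support and is stochastically relevant strictly prefers to reveal both her belief and her signal. We also characterize the classes of private beliefs that admit a strictly truthful two-stage mechanism.

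## Introduction

Review platforms, surveys and sensing networks buy observations that nobody can check. Peer prediction rewards each contributor by comparing her report with the reports of others. For a single task, its guarantees are typically Bayesian: honesty is optimal on average over a prior, and the agents are assumed to agree on that prior.

For continuous signals this agreement is hard to remove. The divergence-based Bayesian Truth Serum (Radanovic and Faltings 2014) elicits a real-valued signal without knowing the common prior. Proposition 4 of that paper shows that no mechanism based on signal and prediction reports remains strictly truthful when priors may differ, even among Gaussians. A high prior with a low reading produces the same prediction as a low prior with a high reading. The authors suggest turning to settings with a temporal structure, in which an agent is also contacted before she observes. Witkowski and Parkes (2012) used this structure to handle private priors over binary signals.

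We show that a temporal structure gives much more. It permits private priors on general signal spaces, and it supports a guarantee that does not refer to a prior at all. This may be unexpected, because for a fixed state an agent's signal is independent of her peer's and is useless for predicting it.

**Contributions.** We introduce the Frequentist Truth Serum (FTS). It needs two agents, pays in $[0,1]$ after rescaling, and has no parameter that depends on beliefs. In the following results, peers are honest and distributions have densities with respect to a fixed reference measure.

1. For conditionally i.i.d. signals, FTS is strictly truthful under every private belief that has full support and is stochastically relevant (Theorem 1). No smoothness or similarity of beliefs is needed.
2. Our main result removes the prior. For conditionally i.i.d. signals, the undominated plans are exactly the honest ones. Each dishonest plan loses to a single honest plan, in every state, by a positive constant that depends on the plan (Theorem 2).
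3. We characterize the classes of private beliefs, symmetric or not, for which strict two-stage elicitation is possible (Theorem 3). For Bayesian sensors with different, private, zero-mean additive noises, three agents suffice under standard deconvolution conditions, and two do not (Theorem 4).
4. For Gaussian beliefs, a first report of three numbers is enough. For all conditionally i.i.d. beliefs on a continuum, neither the prior marginal nor any continuous finite-dimensional summary is enough (Proposition 2).

## Related Work

The peer prediction method (Miller, Resnick, and Zeckhauser 2005) handles discrete and continuous signals when the center knows the prior. The Bayesian Truth Serum (Prelec 2004) hides the prior from the center but keeps it common among agents. So do later mechanisms for small populations (Radanovic and Faltings 2014; Kong and Schoenebeck 2018; Schoenebeck and Yu 2022). The last two also compare truth-telling with other equilibria, which we do not do.

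The private-prior mechanisms of Witkowski and Parkes (2012) are closest to ours. We adopt their timing, and their requirement that honesty be optimal whatever beliefs the peer holds. Their signals are binary. The non-binary shadowing method (Witkowski 2014) restricts how beliefs are updated.

Truthful surveys (Lambert and Shoham 2008) need no common prior, but leave agents indifferent between honesty and lying. For general data, Clinton et al. (2025) obtain exact truthfulness with a publicly known prior. Without one, they obtain approximate truthfulness, with an error that vanishes as the amount of data grows. Chen, Zhu, and Kandasamy (2023) treat normal mean estimation with agents who evaluate worst-case risk.

Multi-task mechanisms (Dasgupta and Ghosh 2013; Kamble et al. 2023) replace knowledge of the prior by statistics from similar tasks. Kamble et al. exploit the Cauchy–Schwarz inequality satisfied by conditionally i.i.d. signals. Our Lemma 2 rests on the same positivity.

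Dynamic belief elicitation (Chambers and Lambert 2021) shows how to elicit first the distribution of an expert's future prediction, and then the prediction. Our payment formula is an explicit implementation of their idea. Their results concern beliefs of a Bayesian expert. We add that the raw signal is determined by these beliefs, and that honesty can be enforced state by state.

Theorem 2 is a complete class theorem in the sense of Wald (1950). It is also analogous to de Finetti's result that incoherent forecasts are dominated by coherent ones (see Predd et al. 2009). General complete class arguments yield limits of Bayes rules, and a limit of honest plans need not be honest. Our concentration scores and Lemma 4 address this difficulty.

## The Setting

- There are $n\ge2$ agents. Signals lie in a standard Borel space $\Sigma$ with a reference probability measure $\lambda$, and densities are taken with respect to $\lambda$. A finite set with the uniform measure is one example. Another is $\mathbb R^d$ with a Gaussian $\lambda$, which covers every distribution with a Lebesgue density. For a density $y$, we write $y(f)=\int fy\,d\lambda$ and $y(A)=y(\mathbb 1_A)$.

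- The *state* is an arbitrary density $\theta$. Given $\theta$, signals are independent with density $\theta$. We consider one agent, with signal $S$, and her peer, with signal $Z$. Their joint density is $\theta\otimes\theta$.

- Let $\mathcal P$ be the closed convex hull of the densities $\theta\otimes\theta$ in $L^1(\lambda^2)$. It contains the joint density $\int\theta\otimes\theta\,\pi(d\theta)$ induced by any prior $\pi$. For $q\in\mathcal P$, the marginal and the *prediction* at $s$ are
$$\mu_q(s)=\int q(s,z)\,\lambda(dz),\qquad q_s=q(s,\cdot)/\mu_q(s).$$
We set $q_s\equiv1$ when $\mu_q(s)\in\{0,\infty\}$.

- A *model* is a Borel version of some $p\in\mathcal P$, together with a Borel set $\Sigma_p$ with $\lambda(\Sigma_p)=1$, satisfying two conditions:
  - *Full support:* $0<\mu_p(s)<\infty$ for $s\in\Sigma_p$.
  - *Stochastic relevance:* the distributions $p_s$, $s\in\Sigma_p$, are pairwise different.

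- Before observing, the agent names a model $p$. She need not believe it, since it only selects her contract. After observing, she submits an *information report* $x\in\Sigma_p$.

- A *plan* $\rho=(p,\sigma)$ consists of a model and a Markov kernel $\sigma$ from signals to information reports. It is *honest* if it reports $x=s$ with probability one for $\lambda$-almost every $s$. Otherwise it is *dishonest*.

The payment has the form $\tau(p,x,z)$, where $z$ is the peer's information report. We assume throughout that the peer follows some honest plan. Her choice of model plays no role. Write $\langle u,q\rangle=\int uq\,d\lambda^2$. The expected payment of $\rho$ under $q$ is
$$U(\rho;q)=\langle u_\rho,q\rangle,\qquad u_\rho(s,z)=\int\tau(p,x,z)\,\sigma(s,dx).$$
We abbreviate $U(\rho;\theta\otimes\theta)$ to $U(\rho;\theta)$. A plan is *dominated* if another plan earns at least as much in every state, and more in some state.

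## Background

A scoring rule $R(y,z)$ rewards a prediction $y$ when $z$ is observed. Let $G(y)=\int R(y,z)y(z)\,\lambda(dz)$. The rule is *proper* if its divergence
$$D(y\|y')=G(y)-\int R(y',z)\,y(z)\,\lambda(dz)$$
is nonnegative. Tangents to a convex function $G$ give such a rule (Gneiting and Raftery 2007).

We use the following standard results.

- **Square roots.** A bounded, self-adjoint, positive semidefinite operator on a Hilbert space has exactly one square root with these properties (Reed and Simon 1980, Theorem VI.9).
- **Weak compactness.** Let $(q_n)$ be probability densities on a probability space. If $\sup_n\int_Eq_n$ tends to zero with the measure of $E$, then a subsequence converges weakly in $L^1$ (Dunford–Pettis). Norm-closed convex sets are weakly closed (Dunford and Schwartz 1958).
- **Ekeland's principle.** Let $F$ be continuous and bounded below on a complete metric space, and let $\varepsilon>0$. There is a point $q^*$ with $F(q)\ge F(q^*)-\varepsilon\,d(q,q^*)$ for all $q$ (Ekeland 1974).
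- **Borel spaces.** A Borel injection between standard Borel spaces has a Borel image and a Borel inverse. Any two atomless standard Borel probability spaces are related by a measure-preserving Borel bijection (Kechris 1995, 15.2 and 17.41).
- **Kotlarski's lemma.** Let $T,N_1,N_2$ be independent real random variables whose characteristic functions have no zeros. The law of $(T+N_1,T+N_2)$ determines their three laws up to translations (Kotlarski 1967).

## Frequentist Truth Serum

The mechanism combines two countable families of scoring rules. Fix a countable algebra $\mathcal A$ that generates the Borel sets of $\Sigma$.

**Exponential scores.** For each $\mathcal A$-simple function $f$ with rational values in $[0,1]$, let
$$R(y,z)=\tfrac13e^{y(f)}\bigl(1+f(z)-y(f)\bigr),\qquad G(y)=\tfrac13e^{y(f)}.$$
By strict convexity of the exponential, $D(y\|y')\ge0$, with equality only if $y(f)=y'(f)$.

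**Concentration scores.** For each integer $\ell\ge1$, let $\psi_\ell(v)=v^2/(v+\ell)$ and
$$R(y,z)=\psi_\ell'(y(z))-\int\frac{\ell y^2}{(y+\ell)^2}\,d\lambda,\qquad G(y)=\int\psi_\ell(y)\,d\lambda .$$
The integrand in $R$ equals $y\psi_\ell'(y)-\psi_\ell(y)$ and lies between $0$ and $y/4$. Since $\psi_\ell(v)=v-\ell+\ell^2/(v+\ell)$ is convex, the rule is proper. Also $0\le\psi'_\ell\le1$ and
$$v-\ell\le\psi_\ell(v)\le v.\tag{1}$$

List all these rules as $R_1,R_2,\dots$, with associated $G_k$ and $D_k$. They satisfy $|R_k|\le1$ and $0<G_k\le1$. For $q\in\mathcal P$, let
$$a_k(q)=\mathbb E_{S\sim\mu_q}\,G_k(q_S)\in(0,1].$$
This is the score that an agent who believes $q$ expects from rule $k$, before she observes.

**Frequentist Truth Serum.** The mechanism has three steps.

1. Before observing, each agent names a model $p$.
2. After observing, she submits an information report $x\in\Sigma_p$.
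3. The center takes the information report $z$ of a peer and pays
$$\tau(p,x,z)=\sum_{k\ge1}2^{-k}\Bigl(\underbrace{2a_k(p)\,R_k(p_x,z)}_{\text{prediction score}}-\underbrace{a_k(p)^2}_{\text{fee}}\Bigr).\tag{2}$$

In effect, the agent buys a stake in every scoring rule at a quadratic price. The center then makes a prediction on her behalf, using her model and her information report.

For any $q\in\mathcal P$, define
$$V(q)=\sum_k2^{-k}a_k(q)^2,$$
and let $h_q(s,z)$ be the right side of (2) with $q,s$ in place of $p,x$. If $p$ is a model, an honest plan with that model has $u_\rho=h_p$ almost everywhere. All the functions $h_q$ and $u_\rho$ take values in $[-3,1]$.

We identify a distribution $y$ with the sequence $(y(A))_{A\in\mathcal A}$. Let $\Lambda_q$ be the law of the random prediction $q_S$, where $S\sim\mu_q$.

**Lemma 1.** *Let $q,q'\in\mathcal P$.*

*(a) For a plan $\rho=(p,\sigma)$, with $S\sim\mu_q$ and $X\sim\sigma(S,\cdot)$, the loss $L_\rho(q):=V(q)-U(\rho;q)$ equals*
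$$\sum_k2^{-k}\Bigl[\bigl(a_k(q)-a_k(p)\bigr)^2+2a_k(p)\,\mathbb E\,D_k(q_S\|p_X)\Bigr].\tag{3}$$

*(b) We have $\langle h_{q'},q\rangle\le V(q)$, with equality for $q'=q$. Hence $V$ is convex and Lipschitz on $\mathcal P$.*

*(c) If $a_k(q)=a_k(q')$ for all $k$, then $\Lambda_q=\Lambda_{q'}$.*

*Proof.* Given $(S,X)$, the peer's signal has density $q_S$. Therefore
$$\mathbb E\,R_k(p_X,Z)=a_k(q)-\mathbb E\,D_k(q_S\|p_X).$$
Substituting this in (2) gives (a).

The calculation uses neither full support nor stochastic relevance. It thus applies with $p=q'$ and $X=S$, and gives the inequality in (b). So $V$ is a maximum of linear functionals of norm at most 3.

For (c), take $A_1,\dots,A_d\in\mathcal A$ and rational $t_1,\dots,t_d\in[0,1/d]$. The exponential score for $f=\sum_it_i\mathbb 1_{A_i}$ shows that $\mathbb E\exp\bigl(\sum_it_iq_S(A_i)\bigr)$ is the same for $q$ and $q'$. These are moment generating functions of bounded random vectors, so they are entire. They agree on a dense subset of a cube, and hence everywhere. All finite-dimensional marginals of $\Lambda_q$ and $\Lambda_{q'}$ therefore coincide. $\square$

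The law $\Lambda_q$ says which predictions occur and how often. It does not appear to say which signal produces which prediction. For conditionally i.i.d. signals, it does.

**Lemma 2.** *An element $q\in\mathcal P$ is determined by $\Lambda_q$.*

*Proof.* Since $q$ is symmetric, $\mu_q(A)=\mathbb E\,q_S(A)$. So $\Lambda_q$ determines $\mu=\mu_q$.

On $L^2(\mu)$, with inner product $(\cdot,\cdot)_\mu$, define $Kf(s)=q_s(f)$. Both marginals of $q$ are $\mu$, so $K$ is a contraction by Jensen's inequality. For bounded $f$ and $g$,
$$(f,Kg)_\mu=\langle f\otimes g,q\rangle .$$
Symmetry of $q$ makes $K$ self-adjoint. We also have $\langle f\otimes f,\theta\otimes\theta\rangle=\theta(f)^2\ge0$, and this inequality is preserved by convex combinations and $L^1$ limits. Hence $K$ is positive semidefinite.

For $A,B\in\mathcal A$,
$$(\mathbb 1_A,K^2\mathbb 1_B)_\mu=(K\mathbb 1_A,K\mathbb 1_B)_\mu=\mathbb E\,[q_S(A)\,q_S(B)].$$
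These indicators span a dense subspace, so $\Lambda_q$ determines $K^2$. By uniqueness of the positive square root, it determines $K$. Finally, $\int_{A\times B}q\,d\lambda^2=(\mathbb 1_A,K\mathbb 1_B)_\mu$, and these numbers determine $q$. $\square$

Symmetry alone would not suffice. Two fair bits that agree with probability $3/4$ give the same $\Lambda$ as two that agree with probability $1/4$.

**Theorem 1.** *Let $q\in\mathcal P$, let $\rho=(p,\sigma)$ be a plan, and suppose the peer is honest. Then $U(\rho;q)\le V(q)$, with equality if and only if $p=q$ almost everywhere and $\rho$ is honest.*

*In particular, if an agent's private belief is a model $q$, her unique optimal plan, up to null sets, is to name $q$ and report her signal. After she names $q$ and observes any $s\in\Sigma_q$, her unique optimal report is $s$.*

*Proof.* All terms of (3) are nonnegative. They vanish if $p=q$ and the plan is honest.

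Conversely, suppose they all vanish. Then $a_k(p)=a_k(q)$ for every $k$, so $p=q$ by Lemmas 1(c) and 2. Since $a_k(p)>0$, we also have $D_k(p_S\|p_X)=0$ for every $k$, almost surely. The exponential scores give $p_S(A)=p_X(A)$ for all $A\in\mathcal A$, and stochastic relevance gives $X=S$ almost surely. By full support, the plan is honest.

For the last claim, reporting $x\ne s$ loses $\sum_k2^{1-k}a_k(q)D_k(q_s\|q_x)$. This is positive because $q_s\ne q_x$. $\square$

### Individual Rationality

**Proposition 1.** *The payment $(\tau+3)/4$ lies in $[0,1]$. This remains true, with the same expected payments, if the center draws one index $k$ with probability $2^{-k}$ after the reports and replaces $\tau$ by the $k$-th bracket in (2).*

*Proof.* If $0<a\le1$ and $|R|\le1$, then $-3\le2aR-a^2\le1$. The expectation of the sampled bracket is $\tau$. $\square$

Participation is thus individually rational ex post, and the mechanism can be scaled to any budget. We continue to use the scale of (2).

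## Truthfulness without Priors

We now compare plans in each state separately. For a plan $\rho$, define its *gap*
$$\delta(\rho)=\inf_{q\in\mathcal P}L_\rho(q)\ge0 .$$

**Theorem 2.** *Suppose that signals are i.i.d. with an arbitrary unknown density $\theta$, and that the peer is honest. Under FTS:*

*(a) If $\rho$ is dishonest, then $\delta(\rho)>0$. For every $c<\delta(\rho)$ there is an honest plan $\rho^*$ such that*
$$U(\rho^*;\theta)\ge U(\rho;\theta)+c\quad\text{for every density }\theta.\tag{4}$$
*No plan satisfies (4) with $c>\delta(\rho)$.*

*(b) If $\rho$ is honest and $U(\rho';\theta)\ge U(\rho;\theta)$ for every $\theta$, then $\rho'$ is honest and names the same model, up to null sets.*

*Consequently, a plan is undominated if and only if it is honest.*

Part (b) rules out a trivial reading of part (a), in which every plan could be improved upon.

We need three lemmas. The first shows that a dishonest plan cannot become nearly optimal along a sequence of increasingly concentrated beliefs. This is where the concentration scores are used.

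**Lemma 3.** *If $\delta(\rho)=0$, then $\rho$ is honest.*

*Proof.* Let $\rho=(p,\sigma)$, and take $q_n\in\mathcal P$ with $L_\rho(q_n)\to0$. Write $b_\ell(q)$ for the coefficient $a_k(q)$ of the $\ell$-th concentration score. By (3), $b_\ell(q_n)\to b_\ell(p)$ for each $\ell$. By (1) and dominated convergence, $b_\ell(p)\to0$ as $\ell\to\infty$.

For a density $y$ and a Borel function $0\le g\le1$, inequality (1) gives
$$y(g)\le\ell\int g\,d\lambda+\int\psi_\ell(y)\,d\lambda.\tag{5}$$
Let $q\in\mathcal P$. Average (5) over $y=q_S$, with $m$ in place of $\ell$. By symmetry of $q$,
$$\mu_q(g)\le m\int g\,d\lambda+b_m(q).\tag{6}$$
Let $E\subseteq\Sigma^2$ be Borel, with sections $E_s$. Apply (5) to $y=q_s$ and $g=\mathbb 1_{E_s}$, and then apply (6) to $g(s)=\lambda(E_s)$. This yields
$$\int_Eq\,d\lambda^2\le\ell\,\mathbb E\,\lambda(E_S)+b_\ell(q)\le\ell m\,\lambda^2(E)+\ell\,b_m(q)+b_\ell(q).$$

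Given $\eta>0$, choose $\ell$ with $b_\ell(p)<\eta$, and then $m$ with $\ell b_m(p)<\eta$. For all sufficiently large $n$ and all $E$,
$$\int_Eq_n\,d\lambda^2\le\ell m\,\lambda^2(E)+2\eta .$$
The finitely many remaining $q_n$ are integrable, so the Dunford–Pettis theorem applies. A subsequence converges weakly to some $q$.

By Lemma 1(b), each set $\{q'\in\mathcal P:L_\rho(q')\le\eta\}$ is convex and closed, hence weakly closed. Therefore $q\in\mathcal P$ and $L_\rho(q)=0$. Theorem 1 shows that $\rho$ is honest. $\square$

The second lemma turns any element of $\mathcal P$ into a valid model by a small perturbation. Fix a Borel injection $\iota:\Sigma\to[0,1]$ and put $\varphi=\iota-\int\iota\,d\lambda$. Then $\theta_\pm=1\pm\varphi$ are densities. Let
$$q^\circ=\tfrac12\bigl(\theta_+\otimes\theta_++\theta_-\otimes\theta_-\bigr).$$

**Lemma 4.** *For every $q\in\mathcal P$ and $\varepsilon\in(0,1)$, the density $p=\varepsilon q^\circ+(1-\varepsilon)q$ is a model for a suitable set $\Sigma_p$.*

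*Proof.* The marginal $\mu=\mu_p$ is at least $\varepsilon$, so the functions $g_\pm=\theta_\pm/\mu$ are bounded. Let $K$ be the operator of $p$ from Lemma 2. For bounded $f$, and by continuity for all $f\in L^2(\mu)$,
$$(f,Kf)_\mu\ge\tfrac\varepsilon2\bigl[(f,g_+)_\mu^2+(f,g_-)_\mu^2\bigr].$$
Thus $g_\pm$ are orthogonal to the kernel of $K$. As $K$ is self-adjoint, they lie in the closure of its range. This closure is the closed span of the functions $K\mathbb 1_A(s)=p_s(A)$, $A\in\mathcal A$.

Passing to subsequences, each of $g_\pm$ is an almost everywhere limit of finite linear combinations of these functions. Let $\Sigma_p$ be the Borel set on which $\mu$ is finite and both limits hold. It has $\lambda$-measure one, because $\mu\ge\varepsilon$.

Suppose $s,s'\in\Sigma_p$ and $p_s=p_{s'}$. Then $g_\pm(s)=g_\pm(s')$. Since $\varphi=(g_+-g_-)/(g_++g_-)$ on $\Sigma_p$ and $\varphi$ is injective, $s=s'$. $\square$

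The third lemma identifies the payment of an honest plan as the derivative of $V$.

**Lemma 5.** *Let $p$ be a model, let $q\in\mathcal P$, and put $p^t=(1-t)p+tq$. Then*
$$\lim_{t\downarrow0}\frac{V(p^t)-V(p)}t=\langle h_p,q-p\rangle .$$

*Proof.* By Lemma 1(b), the quotient lies between $\langle h_p,q-p\rangle$ and $\langle h_{p^t},q-p\rangle$. The functions $h_{p^t}$ are uniformly bounded, so it suffices to show that $h_{p^t}\to h_p$ almost everywhere.

For almost every $s$, we have $0<\mu_p(s)<\infty$ and $\mu_q(s)<\infty$. For such $s$, the density $p^t_s$ is a mixture of $p_s$ and $q_s$ in which the weight of $q_s$ tends to zero. So $p_s^t\to p_s$ pointwise and in $L^1$.

For both families of scores, it follows that $R_k(p^t_s,z)\to R_k(p_s,z)$. For the concentration scores we use that their integrand is bounded by $\ell$. Since the scores are bounded and $p^t\to p$ in $L^1$,
$$a_k(p^t)=\int R_k(p^t_s,z)\,p^t(s,z)\,d\lambda^2\to a_k(p).$$
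Every term of the uniformly convergent series for $h_{p^t}$ therefore converges to the corresponding term for $h_p$. $\square$

*Proof of Theorem 2.* (a) Let $\rho$ be dishonest. Lemma 3 gives $\delta:=\delta(\rho)>0$. Fix $\varepsilon\in(0,1)$ with $10\varepsilon\le\delta-c$. Apply Ekeland's principle, on $\mathcal P$ with the $L^1$ metric, to
$$F(q)=L_\rho\bigl(\varepsilon q^\circ+(1-\varepsilon)q\bigr).$$
Let $q^*$ be the resulting point, and put $p^*=\varepsilon q^\circ+(1-\varepsilon)q^*$. By Lemma 4, $p^*$ is a model. Let $\rho^*$ be an honest plan with this model, and set $w=h_{p^*}-u_\rho$. Then $|w|\le4$ and
$$\langle w,p^*\rangle=L_\rho(p^*)\ge\delta .$$

Take any $q\in\mathcal P$, and let $\tilde q=\varepsilon q^\circ+(1-\varepsilon)q$. Ekeland's inequality at the point $(1-t)q^*+tq$ gives
$$L_\rho\bigl((1-t)p^*+t\tilde q\bigr)-L_\rho(p^*)\ge-2\varepsilon t .$$
Divide by $t$ and let $t\downarrow0$. Lemma 5 yields $\langle w,\tilde q-p^*\rangle\ge-2\varepsilon$. Since $\|q-\tilde q\|_1\le2\varepsilon$,
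$$U(\rho^*;q)-U(\rho;q)=\langle w,q\rangle\ge\langle w,\tilde q\rangle-8\varepsilon\ge\delta-10\varepsilon\ge c .$$
The plan $\rho^*$ does not depend on $q$. Taking $q=\theta\otimes\theta$ proves (4).

Conversely, suppose some plan $\rho^*$ satisfies (4) with a constant $c$. Expected payments are linear and continuous in $q$, so the inequality extends to all of $\mathcal P$. Then $L_\rho(q)\ge U(\rho^*;q)-U(\rho;q)\ge c$ for every $q$, and hence $c\le\delta$.

(b) Let $p$ be the model of $\rho$. The assumed inequality extends to $\mathcal P$ in the same way, so $U(\rho';p)\ge U(\rho;p)=V(p)$. The claim follows from Theorem 1. $\square$

**Corollary 1.** *Consider the setting of Theorem 2.*

*(a) No dishonest plan maximizes expected payment under any prior. Nor does any dishonest plan maximize worst-case expected payment, or minimize worst-case regret, over a nonempty set of states or priors.*

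*(b) Let $\mathcal Q$ be a nonempty, convex, $L^1$-compact set of models. The worst-case expected payment over $\mathcal Q$ has a unique maximizing plan, up to null sets, and this plan is honest.*

*Proof.* Each criterion in (a) improves by at least $c>0$ when $\rho$ is replaced by $\rho^*$.

For (b), let $p$ minimize $V$ on $\mathcal Q$. Lemma 5 gives $\langle h_p,q\rangle\ge\langle h_p,p\rangle=V(p)$ for all $q\in\mathcal Q$. So the honest plan with model $p$ guarantees $V(p)$. By Theorem 1, every other plan earns less than $V(p)$ under $p$. $\square$

## Elicitation from Heterogeneous Sensors

We return to Bayesian agents, and allow an agent to believe that her sensor differs from those of her peers. Let $Z\in\Sigma^{n-1}$ be the vector of the peers' signals. A *general model* is any joint density $p(s,z)$ with full support and stochastic relevance on a Borel set $\Sigma_p$ of measure one. We build the scores on $\Sigma^{n-1}$, and define $\Lambda_p$ as before.

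A *two-stage mechanism* collects an arbitrary message before the observation. Afterwards it collects a second message, which includes an information report. Its payments are bounded and measurable.

Because beliefs are private, incentives must hold whatever models the peers have. We may therefore fix the peers' honest strategies, so that the payment becomes a function of the agent's own messages and of $Z$. The mechanism is *strictly truthful* for a class $\mathcal C$ if, under each $p\in\mathcal C$, an optimal strategy exists and every optimal strategy reports $S$ almost surely.

**Theorem 3.** *A class $\mathcal C$ of general models admits a strictly truthful two-stage mechanism if and only if, for all $p,p'\in\mathcal C$,*
$$\Lambda_p=\Lambda_{p'}\implies p=p'\text{ almost everywhere}.\tag{7}$$
*When (7) holds, payment (2) with model reports restricted to $\mathcal C$ is such a mechanism.*

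*Proof.* Lemma 1(a) and (c) do not use symmetry. The proof of Theorem 1, with (7) in place of Lemma 2, therefore gives sufficiency.

For necessity, suppose $\Lambda_p=\Lambda_{p'}$. The maps $s\mapsto p_s$ and $s\mapsto p'_s$ are Borel injections on $\Sigma_p$ and $\Sigma_{p'}$. Their images have full measure under the common law. Hence $p'_{\gamma(s)}=p_s$ defines a Borel map $\gamma$ almost everywhere, and $\gamma$ carries $\mu_p$ to $\mu_{p'}$. If $(S,Z)$ has density $p$, then $(\gamma(S),Z)$ has density $p'$.

An agent who believes $p$ can act as an agent who believes $p'$ and observes $\gamma(S)$. She then earns the optimal payment of $p'$. The reverse imitation is also possible, so the two optimal payments are equal and the imitation is optimal. Strict truthfulness forces $\gamma(S)=S$ almost surely, which gives $p=p'$. $\square$

An *additive sensor model* on $\Sigma=\mathbb R$ has $S=T+N_0$ and $Z_j=T+N_j$, subject to the following conditions:

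- The variables $T,N_0,N_1,\dots$ are independent and have Lebesgue densities.
- The density of $T$ is everywhere positive, and each noise has mean zero.
- The characteristic functions of $T$ and of the peers' noises have no zeros.

The laws are otherwise arbitrary, may all differ, and are private to the agent.

**Theorem 4.** *With three agents, the class of all additive sensor models admits a strictly truthful two-stage mechanism. With two agents it does not, even if all variables are Gaussian.*

*Proof.* Consider three agents. The mean of $\Lambda_p$ is the law of $(Z_1,Z_2)$. By Kotlarski's lemma and the zero means, it determines the laws of $T$, $N_1$ and $N_2$.

Let $f_T$ and $f_0$ be the densities of $T$ and $N_0$. The density of $S$ is everywhere positive. Let $\Sigma_p$ be the set where it is finite, and take $s\in\Sigma_p$.

Under the prediction $p_s$, the law of $Z_1$ is the posterior of $T$ convolved with the law of $N_1$. Dividing characteristic functions recovers that posterior. The ratio of its density to $f_T$ is proportional to $t\mapsto f_0(s-t)$, which is a probability density with mean $s$.

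So $s$ is recovered from $p_s$ by a rule that depends only on $\Lambda_p$. This proves stochastic relevance. It also shows that, for two models with the same $\Lambda$, the map $\gamma$ in the preceding proof is the identity. Hence (7) holds.

For two agents, take centered Gaussians $(T,N_0,N_1)$ with variances $(1,1,2)$ in one model and $(2,6,1)$ in the other. In both, the prediction is normal with variance $5/2$, and its mean is a centered normal variable with variance $1/2$. The variance of $S$ is $2$ in the first model and $8$ in the second. So (7) fails. $\square$

### Gaussian Prior

In the setting of Proposition 4 of (Radanovic and Faltings 2014), an agent believes that $(S,Z)$ is jointly normal. The two signals have mean $\mu_0$, variance $v>0$ and correlation $r\in(0,1)$. All three parameters may be private.

Here the construction has a polynomial version, at the cost of unbounded payments. The agent first reports $(\mu_0,v,r)$, and later $x$. The center sets
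$$a_1=\mu_0,\quad a_2=\mu_0^2+v,\quad a_3=\mu_0^2+r^2v,\quad \hat z=\mu_0+r(x-\mu_0),$$
and pays
$$(2a_1z-a_1^2)+(2a_2z^2-a_2^2)+\bigl(2a_3(2\hat zz-\hat z^2)-a_3^2\bigr).$$

Let $a_k^*$ be the values under her true belief. They equal $\mathbb EZ$, $\mathbb EZ^2$ and $\mathbb E\bigl[\mathbb E[Z|S]^2\bigr]$. Expanding the squares, her expected loss relative to honesty is
$$\sum_{k=1}^3(a_k-a_k^*)^2+2a_3\,\mathbb E\bigl(\hat z-\mathbb E[Z|S]\bigr)^2 .$$
Because $r>0$, the three coefficients determine the three parameters. The loss therefore vanishes only if she reports her true parameters and her true signal. Given true parameters, misreporting the signal by $\Delta$ costs exactly $2a_3r^2\Delta^2$.

Outside a parametric family, the first report cannot be this short.

**Proposition 2.** *Let $\lambda$ be atomless, and let a two-stage mechanism for two agents be strictly truthful for all models in $\mathcal P$. Then an optimal first message cannot be a function of the marginal $\mu_p$ alone. Nor can it be an $L^1$-continuous function of $p$ with values in $\mathbb R^N$, for any $N$. In particular, the first stage cannot be omitted.*

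*Proof.* Fix $d$, and a Borel bijection $\Phi:\Sigma\to[-1,1]^d$ that carries $\lambda$ to the uniform distribution. For a symmetric matrix $B$ with eigenvalues $\beta_j\in(0,d^{-2})$ and orthonormal eigenvectors $e_j$, let
$$p_B(s,z)=1+\Phi(s)^{\top}B\,\Phi(z).$$
This is the average of $\theta\otimes\theta$ over the $2d$ densities $1\pm\sqrt{d\beta_j}\,e_j^\top\Phi$. Its marginal is $1$. Its prediction at $s$ is $1+\xi^\top\Phi$, where $\xi=B\Phi(s)$. So $p_B$ is a model.

Suppose that $B\ne B'$ have optimal strategies with the same first message. The set
$$W=B[-1,1]^d\cap B'[-1,1]^d$$
is a neighborhood of the origin. Under either model, the law of $\xi$ on $W$ is a positive multiple of Lebesgue measure.

At a given $\xi\in W$, the two types have the same prediction and the same options. Each can adopt the other's second message on any Borel subset of $W$. By optimality, the two second messages have equal expected payment for almost every $\xi\in W$.

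It is thus optimal for type $B$ to imitate type $B'$ on $W$. She then reports $\Phi^{-1}(B'^{-1}\xi)$ when her signal is $\Phi^{-1}(B^{-1}\xi)$. These differ for almost every $\xi$, which contradicts strict truthfulness.

Different matrices therefore require different first messages, although the marginals agree. The matrices form an open subset of $\mathbb R^{d(d+1)/2}$, and $p_B$ depends continuously on $B$. By invariance of domain, a continuous injection into $\mathbb R^N$ requires $N\ge d(d+1)/2$. Since $d$ is arbitrary, no $N$ suffices. $\square$

In particular, a first report consisting only of a prior prediction, which is enough for binary signals, cannot cover all conditionally i.i.d. beliefs about continuous ones.

## Conclusion

If agents choose a contract before they observe, conditionally i.i.d. signals can be elicited without a common prior, and indeed without any prior. Against an honest peer, the honest plans are exactly the undominated ones, over all densities and with bounded payments. Two facts drive the result. The law of an agent's predictions determines the meaning of her signals, and bounded scores can control how concentrated those predictions are.

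The guarantees have limits. The first report must precede the observation, and Theorem 2 compares complete plans chosen at that time. The gap depends on the plan and can be small. We also do not exclude equilibria in which the agents misreport together. Natural next questions are how large the gap can be for a given family of states and a given budget, and whether collusion can be discouraged without bringing back a shared prior.
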